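\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Measurement Complexity of $\ell_1$-Minimization under Linear Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prior knowledge of a sparse signal is often added to $\ell_1$-minimization as a constraint $Bx\le b$. Without such a constraint, $\ell_1$-minimization is stable with as few measurements as any decoder, up to a constant factor. We ask whether this remains true with the constraint, when each method may use the sensing matrix that suits it best. It does not, and the loss is governed by the sparsity level $k$. If some decoder is stable on a closed convex set with $m$ measurements, then $\ell_1$-minimization is stable on that set with $O(k(m+k\log k))$ measurements, whatever the dimension and the number of constraints. Conversely, there are polyhedral cones in $\R^n$ on which a simple decoder is stable with $O(\log n)$ measurements, while $\ell_1$-minimization needs $\Omega(k\log n)$. For $m\ge k\log k$, the worst-case loss is therefore a factor of order exactly $k$.
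\end{abstract}

\section{Introduction}
A signal that is close to a sparse vector is often also known to satisfy linear inequalities, such as sign or monotonicity conditions. Let $A\in\R^{m\times n}$, $B\in\R^{l\times n}$, $y\in\R^m$ and $b\in\R^l$, and let $U$ be a full-row-rank matrix with $m$ rows. Xu and Zhao \cite{XZ} studied the recovery of such signals by the problem
\begin{equation}\label{model}
\begin{array}{cl}
\min\limits_{z\in\R^n}&\|z\|_1\\
\text{s.t.}&a_1\|y-Az\|_2+a_2\|U^T(Az-y)\|_\infty+a_3\|U^T(Az-y)\|_1\le\varepsilon,\\
&Bz\le b,
\end{array}
\end{equation}
where $a_1,a_2,a_3\ge0$ sum to one. Write $K=\{z:Bz\le b\}$. For exact measurements of a signal $x\in K$, the problem becomes
\begin{equation}\label{lp}
\min_z\{\|z\|_1:\ Az=Ax,\ z\in K\}.
\end{equation}
We call a recovery method stable of order $k$ on $K$, with constant $C$, if for every $x\in K$ its output $x^{\#}$ satisfies
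\begin{equation}\label{stable}
\|x-x^{\#}\|_1\le C\sigma_k(x),\qquad
\sigma_k(x)=\min_z\{\|x-z\|_1:\ \|z\|_0\le k\}.
\end{equation}

When $K=\R^n$, the method \eqref{lp} is stable with $O(k\ln(en/k))$ measurements. For fixed $C$, no decoder can do with fewer, up to a constant factor \cite{CDD,FPRU,DIPW,FR}. The same holds for nonnegative signals \cite{DIPW}; see also \cite{ZJ}. This optimality is a main reason for using the $\ell_1$-norm. The model \eqref{model} allows a general matrix $B$, and a general constraint can make recovery much easier. It is then natural to ask: \emph{if the constraint $Bx\le b$ allows stable recovery from few measurements, does $\ell_1$-minimization also succeed with few measurements?}

The earlier work that we know of addresses different questions. Building on \cite{ZJL}, Xu and Zhao \cite{XZ} bound the error of \eqref{model} for given matrices with the restricted weak range space property, in terms of a Robinson constant. Conditions for recovery under sign restrictions are given in \cite{JKN}. The formulas in \cite{CRPW,ALMT} count Gaussian measurements for a given convex program. Bourrier et al.\ \cite{BDPPG} characterize the matrices that admit some stable decoder on a general signal model. Model-based compressed sensing \cite{BCDH,IR} saves measurements on nonconvex models by using decoders adapted to them. None of these results compares \eqref{lp} with the best decoder over all sensing matrices for a general constraint. The only general upper bound for \eqref{lp} that we are aware of is $O(k\ln(en/k))$, which ignores the constraint and is unbounded in $n$.

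In this paper, we give a bound that does not depend on $n$, $B$ or $b$. If any decoder is stable on $K$ with $m$ measurements, then \eqref{lp} is stable with $O(k(m+k\ln k))$ measurements (Theorem \ref{upper}). The given decoder need not be computable, continuous or tolerant of noise. We also show that the factor $k$ cannot be removed. On certain polyhedral cones, $O(\ln n)$ measurements suffice for a nearest-neighbor decoder, while \eqref{lp} needs $\Omega(k\ln n)$, as many as with no constraint at all (Theorem \ref{lower}). For $n=k^4$ this gap is exponential. The two theorems match when $m\ge k\ln k$.

The paper proceeds as follows. Section \ref{sec:def} defines the two numbers to be compared. Section \ref{sec:supp} shows that stable recovery on a convex set confines the significant entries of its vectors to few coordinates. The main result is proved in Section \ref{sec:main}. Section \ref{sec:special} treats special cases, including noisy data and the full-row-rank constraints assumed in \cite{XZ}.

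\section*{Notation}
The complement of $S\subseteq\{1,\dots,n\}$ is $\bar S$, and a $k$-set is a subset of cardinality $k$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere, and $x(S)=\sum_{i\in S}x_i$. The indicator vector of $S$ is $\one_S$, and $\one$ is the vector of ones. For a convex set $P$, we write $\cone P=\{\tau x:\tau\ge0,\ x\in P\}$. The volume of a convex set is taken in its affine hull, a point having volume one. The letter $c$ denotes a positive absolute constant whose value may change from line to line.

\section{Measurement numbers of a constraint set}\label{sec:def}
Let $K\subseteq\R^n$ be a nonempty closed convex set, let $1\le k\le n$, and let $C\ge1$.

\begin{definition}[Measurement number]
$m_*(K,k,C)$ is the least $m\ge1$ for which there are a matrix $A\in\R^{m\times n}$ and a map $\Delta:\R^m\to\R^n$ such that $x^{\#}=\Delta(Ax)$ satisfies \eqref{stable} for every $x\in K$.
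\end{definition}

\begin{definition}[$\ell_1$ measurement number]
$m_1(K,k,C)$ is the least $m\ge1$ for which there is a matrix $A\in\R^{m\times n}$ such that, for every $x\in K$, every optimal solution $x^{\#}$ of \eqref{lp} satisfies \eqref{stable}.
\end{definition}

Clearly $m_*\le m_1\le n$. The bounds in \cite{XZ,ZJL} concern the optimal solution nearest to $x$. That weaker requirement is not suitable for counting measurements: if $K=\R^n_+$ and $A=\one^T$, then every $x\in K$ is an optimal solution for its own data, although the data reveal only $\|x\|_1$.

If $(A,\Delta)$ is as in the first definition, then the triangle inequality and scaling give
\begin{equation}\label{pair}
\|x-z\|_1\le C(\sigma_k(x)+\sigma_k(z))\quad\text{whenever }\tau>0,\ x,z\in\tau K,\ Ax=Az.
\end{equation}
This is the only property of the decoder that we use.

\section{Approximation of the supports of feasible vectors}\label{sec:supp}
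Throughout this section, $A\in\R^{m\times n}$ satisfies \eqref{pair}. Put
\[
\delta=\frac1{40C},\qquad h=\lceil5\ln(1/\delta)\rceil,\qquad M=16m\ln(1/\delta)+11k\ln(2k).
\]
The entries of a vector in $K$ may have up to $k$ very different magnitudes, and a packing argument sees only the largest. We therefore consider what remains of a vector after a set $Y$ of its entries has been removed. For $|Y|<k$ and $1\le t\le k-|Y|$, define
\[
\mathcal U(Y,t)=\{x_{\bar Y}:\ x\in\tau K\text{ for some }\tau>0,\ \|x_{\bar Y}\|_1\le1,\ \sigma_t(x_{\bar Y})\le\delta\}.
\]

The first lemma adapts the volume argument of \cite{DIPW,FPRU}. Since perturbations must stay feasible, we replace norm balls by homothetic copies of a convex hull, as Danzer and Gr\"unbaum \cite{DG} did for antipodal sets.

\begin{lemma}\label{packing}
Let $r=k-|Y|\ge1$. A subset of $\mathcal U(Y,r)$ whose mutual $\ell_1$-distances are at least $1/6$ has at most $\delta^{-(m+1)}$ elements.
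\end{lemma}

\begin{proof}
Take $N$ such vectors $(x^i)_{\bar Y}$, with $x^i\in\tau_iK$. Put $p^i=(Ax^i,\tau_i)\in\R^{m+1}$ and $Q=\conv\{p^1,\dots,p^N\}$. The sets $Q_i=(1-\delta)p^i+\delta Q$ lie in $Q$, and each has at least $\delta^{m+1}$ times its volume. It suffices to show that they are disjoint.

Suppose that $Q_i$ meets $Q_j$, where $i\ne j$. Then there are $f,g\in\conv\{x^1,\dots,x^N\}$ such that
\[
x=(1-\delta)x^i+\delta f,\qquad z=(1-\delta)x^j+\delta g
\]
satisfy $Ax=Az$ and, by the convexity of $K$, lie in $\tau K$ for the same $\tau>0$. We have $\sigma_k(x)\le\sigma_r(x_{\bar Y})\le2\delta$, and likewise for $z$. By \eqref{pair}, $\|x-z\|_1\le4C\delta=1/10$. But the coordinates outside $Y$ give $\|x-z\|_1\ge(1-\delta)/6-2\delta>1/10$, a contradiction.
\end{proof}

If a remainder is concentrated on $t$ coordinates, then about $r/t$ such remainders can be averaged within the sparsity budget. This reduces the exponent by the factor $t/r$.

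\begin{lemma}\label{cover}
Let $1\le t\le r=k-|Y|$. There is a family $\mathcal F(Y,t)$ of index sets, closed under taking subsets, such that
\begin{equation}\label{size}
|\mathcal F(Y,t)|\le2^{-t}e^{Mt/r},
\end{equation}
and every $u\in\mathcal U(Y,t)$ with $\|u\|_1=1$ satisfies $\|u_F\|_1\ge1/4$ for some $F\in\mathcal F(Y,t)$.
\end{lemma}

\begin{proof}
Consider a sequence $u^1,\dots,u^N\in\mathcal U(Y,t)$ of $\ell_1$-unit vectors, with $t$-sets $P_1,\dots,P_N$, such that
\begin{equation}\label{greedy}
\|(u^j)_{\bar P_j}\|_1\le\delta\ \text{ for all }j,\qquad
\|(u^j)_{P_i}\|_1<1/4\ \text{ for }i<j.
\end{equation}
We claim that
\begin{equation}\label{length}
N\le2^8(k+1)^t\,\delta^{-8(m+1)t/r}.
\end{equation}
Granting this, take a sequence that cannot be extended, and let $\mathcal F(Y,t)$ consist of all subsets of the sets $P_i$. The covering property follows from maximality. The bound \eqref{size} follows from $|\mathcal F(Y,t)|\le2^tN$ and
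\[
4^t2^8(k+1)^t\le(2k)^{11t}\le(2k)^{11kt/r}.
\]

To prove \eqref{length}, put $v^j=(u^j)_{P_j}$. Call $j$ \emph{heavy} on a set $W$ if $\|(v^j)_W\|_1\ge1/4$. By \eqref{greedy}, distinct indices that are heavy on $W$ have distinct traces $P_j\cap W$. Thus, if $|W|\le k$, a uniformly random index is heavy on $W$ with probability at most $p=(k+1)^t/N$. We may assume $p\le1/8$, since otherwise \eqref{length} holds.

Let $q=\lfloor r/t\rfloor$, and draw $J=(j_1,\dots,j_q)$ uniformly from $\{1,\dots,N\}^q$. Set
\[
w^J=\frac1q\sum_{a=1}^qu^{j_a},\qquad W_J=\bigcup_{a=1}^qP_{j_a}.
\]
Then $|W_J|\le r$, and $w^J$ has $\ell_1$-mass at most $\delta$ outside $W_J$. By convexity, $w^J\in\mathcal U(Y,r)$.

Call a position $a$ \emph{crowded} if $j_a$ is heavy on $\bigcup_{a'\ne a}P_{j_{a'}}$. Each position is crowded with probability at most $p$. By Markov's inequality, at most $q/4$ positions are crowded with probability at least $1/2$. For a fixed $W$ with $|W|\le k$, the probability that $j_a$ is heavy on $W$ for more than $q/4$ positions is at most $2^qp^{q/4}$. We can therefore select, one after another, at least $2^{-q-1}p^{-q/4}$ tuples with two properties:
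\begin{itemize}
\item each has at most $q/4$ crowded positions;
\item for every earlier tuple $I$, each has at most $q/4$ positions that are heavy on $W_I$.
\end{itemize}

Let $J$ be selected after $I$. At least $q/2$ positions $a$ of $J$ are neither crowded nor heavy on $W_I$. For each of them, $v^{j_a}$ has mass at least $1/2-\delta$ on coordinates outside $W_I$ at which all the other $v^{j_{a'}}$ vanish. Hence $w^J$ has mass at least $\frac12(\frac12-\delta)-\delta$ outside $W_I$, and
\[
\|w^J-w^I\|_1\ge\tfrac14-\tfrac52\delta\ge\tfrac16.
\]
Lemma \ref{packing} gives $2^{-q-1}p^{-q/4}\le\delta^{-(m+1)}$, so $1/p\le2^8\delta^{-4(m+1)/q}$. Since $q\ge r/(2t)$, this proves \eqref{length}.
\end{proof}

We now apply Lemma \ref{cover} repeatedly and count the possible outcomes. Counting sets through the steps of a greedy procedure is familiar from the container method, which goes back to \cite{KW}.

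\begin{lemma}\label{structure}
There are index sets $V_1\supseteq V_2\supseteq\cdots$, with $V_r=\emptyset$ for $r>k$ and
\begin{equation}\label{V}
|V_r|\le k^2(ek/r)^{hM}\quad(1\le r\le k),
\end{equation}
such that for every $x\in K$ there is a set $Y$ satisfying
\begin{equation}\label{Y}
\|x_{\bar Y}\|_1\le40C\sigma_k(x),\qquad |Y\setminus V_r|<r\ \text{ for all }r\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Fix the families $\mathcal F(Y,t)$ once and for all.

\medskip
\noindent\underline{Constructing $Y$}. Let $T$ index $k$ largest entries of $x\in K$ in absolute value. We build sets $\emptyset=Y_0\subset Y_1\subset\cdots$ inside $T$. Write
\[
r_s=k-|Y_s|,\qquad\rho_s=\|x_{\bar Y_s}\|_1.
\]
If $\delta\rho_s\le\sigma_k(x)$, stop and put $Y=Y_s$. This gives the first inequality in \eqref{Y}.

Otherwise, the unit vector $u=x_{\bar Y_s}/\rho_s$ has mass less than $\delta$ outside $T$. Let $t_s$ be the least integer with $\sigma_{t_s}(u)\le\delta$. Then $1\le t_s\le r_s$ and $u\in\mathcal U(Y_s,t_s)$. Intersecting the set from Lemma \ref{cover} with $T\setminus Y_s$ gives $F_s\in\mathcal F(Y_s,t_s)$ with $\|u_{F_s}\|_1\ge1/4-\delta\ge1/5$. Step $s$ sets $Y_{s+1}=Y_s\cup F_s$. There are at most $k$ steps, and $\rho_{s+1}\le\frac45\rho_s$.

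\medskip
\noindent\underline{Constructing $V_r$}. Let $V_r$ be the union of the sets $F_s$ over all $x\in K$ and all steps with $r_s\ge r$. For a given $x$, the steps with $r_s<r$ add fewer than $r$ indices in total, because $Y\subseteq T$. This gives the second inequality in \eqref{Y}.

\medskip
\noindent\underline{Counting}. Whenever $Y_{i+h}$ is defined, $\rho_{i+h}\le(4/5)^h\rho_i\le\delta\rho_i$. The minimality of $t_i$ then implies
\[
t_i\le|Y_{i+h}\setminus Y_i|=r_i-r_{i+h}.
\]
Consider a step $s$ with $r_s\ge r$. For $i\le s-h$ we obtain $t_i/r_i\le\ln(r_i/r_{i+h})$, and for the remaining $i\le s$ we have $t_i/r_i\le1$. The logarithms telescope along each residue class modulo $h$, so
\begin{equation}\label{cost}
\sum_{i=0}^s\frac{t_i}{r_i}\le h+h\ln\frac kr=h\ln\frac{ek}r.
\end{equation}

Give each sequence $(t_0,F_0),\dots,(t_s,F_s)$ that occurs for some $x$ the weight $\exp(-M\sum_{i\le s}t_i/r_i)$, and give the empty sequence weight one. A sequence determines its sets $Y_i$. By \eqref{size} and $\sum_{t\ge1}2^{-t}=1$, the weights of its one-step extensions add up to at most its own weight. Thus the nonempty sequences have total weight at most $k$. At most $k(ek/r)^{hM}$ of them can satisfy \eqref{cost}, and each contributes at most $k$ indices to $V_r$. This proves \eqref{V}.
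\end{proof}

\section{Main result}\label{sec:main}
We need the following standard consequence of the existence of restricted isometries. For $\nu\le2s$, the identity matrix has the stated property.

\begin{lemma}[{\cite[Theorem 9.2 and the proof of Theorem 6.13]{FR}}]\label{rip}
For all integers $s,\nu\ge1$ there is a matrix $G$, with at most $cs\ln(2\nu)$ rows and with $\nu$ columns of Euclidean norm at most one, such that
\[
\|v_S\|_1\le\tfrac12\|v_{\bar S}\|_1+c\sqrt s\,\|Gv\|_2\quad\text{for all }v\in\R^\nu\text{ and }|S|\le s.
\]
\end{lemma}

Condition \eqref{Y} says that $x_Y$ is sparse in levels in the sense of \cite{AHPR}, with levels that depend only on $K$, $k$ and $C$. We measure each level separately.

\begin{theorem}\label{upper}
Let $K\subseteq\R^n$ be a nonempty closed convex set with $m_*(K,k,C)\le m$. There is a matrix $A'$ with at most
\begin{equation}\label{rows}
c\,k\ln(2C)\,\bigl(m\ln(2C)+k\ln(2k)\bigr)
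\end{equation}
rows, and with columns of Euclidean norm at most one, such that
\begin{equation}\label{bound}
\|x-z\|_1\le240\,C\sigma_k(x)+c\sqrt k\,\|A'(x-z)\|_2
\end{equation}
for all $x\in K$ and all $z\in\R^n$ with $\|z\|_1\le\|x\|_1$. In particular, $m_1(K,k,240C)$ is at most \eqref{rows}.
\end{theorem}

\begin{proof}
Take the sets $V_r$ from Lemma \ref{structure}, and put $L_j=V_{2^j}\setminus V_{2^{j+1}}$ for $0\le j\le\log_2k$. These sets partition $V_1$. On each nonempty $L_j$, use the matrix of Lemma \ref{rip} with $s=2^{j+1}$. Let $A'$ be the direct sum of these matrices, with zero columns outside $V_1$. If $V_1$ is empty, let $A'$ be one zero row. By \eqref{V}, the number of rows is at most
\[
c\sum_{0\le j\le\log_2k}2^j\Bigl(\ln(2k^2)+hM\ln\frac{ek}{2^j}\Bigr)\le ckhM,
\]
which is at most \eqref{rows}.

Let $x$ and $z$ be as stated, let $v=z-x$, and let $Y$ satisfy \eqref{Y}. Then $Y\subseteq V_1$ and $|Y\cap L_j|<2^{j+1}$. Summing the inequalities of Lemma \ref{rip} over $j$ and applying the Cauchy--Schwarz inequality yields
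\[
\|v_Y\|_1\le\tfrac12\|v_{\bar Y}\|_1+E,\qquad E=c\sqrt k\,\|A'v\|_2.
\]
From $\|z\|_1\le\|x\|_1$ we also have $\|v_{\bar Y}\|_1\le\|v_Y\|_1+2\|x_{\bar Y}\|_1$. Together these give $\|v\|_1\le6\|x_{\bar Y}\|_1+4E$, and \eqref{bound} follows from \eqref{Y}.
\end{proof}

We next show that the factor $k$ is necessary. Let $n\ge3k$, and define the polytopes
\[
\mathcal D=\{w\in[0,1]^n:\one^Tw=k\},\qquad
\mathcal E=\{w\in\mathcal D:\ w(T)\le k/2\text{ for every $k$-set }T\}.
\]
The vectors in $\mathcal E$ are far from being $k$-sparse. Our cone will be generated by $\mathcal E$ and polynomially many random vectors $\one_S$. A decoder need only distinguish these vectors from one another, whereas \eqref{lp} must also prefer each of them to its competitors in $\cone\mathcal E$.

For a $k$-set $S$, a number $\theta\in(0,1)$ and $f\in\mathcal D$, put
\begin{equation}\label{test}
x(S,\theta,f)=(1-\theta)\one_S+\theta\Bigl(\frac14f+\frac{3k}{4n}\one\Bigr).
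\end{equation}
The vector in the large parentheses belongs to $\mathcal E$. Given $A\in\R^{n\times n}$ and $\omega\in\R^n$, we say that $(A,\omega,\theta)$ \emph{isolates} $S$ if for every $f\in\mathcal D$ there is $z\in\cone\mathcal D$ such that
\begin{equation}\label{isolate}
\begin{gathered}
Az=Ax(S,\theta,f),\qquad\|z-\one_S\|_1\le k/10,\\
\omega^Tz'>\omega^Tz\ \text{ for all }z'\in\cone\mathcal E\text{ with }Az'=Az.
\end{gathered}
\end{equation}
This property does not refer to the random cone, which will allow a union bound.

\begin{lemma}\label{few}
Let $q\ge1$, and let $S$ be a random $k$-set with $\Pr(Z\subseteq S)\le q^{-|Z|}$ for every set $Z$. If $(A,\omega,\theta)$ isolates $S$ with probability at least $1/2$, then
\[
(4/\theta)^{\rank A}\ge\tfrac1{20}\,2^{-k}q^{k/4}.
\]
\end{lemma}

\begin{proof}
Let $Q=A\mathcal D$. The set $Q_S=\{Ax(S,\theta,f):f\in\mathcal D\}$ is a translate of $(\theta/4)Q$ contained in $Q$. By averaging over $Q$, there is a point $y$ for which the event ``$S$ is isolated and $y\in Q_S$'' has probability
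\[
\beta\ge\tfrac12(\theta/4)^{\rank A}.
\]
For each $S$ in this event, choose $z^S$ as in \eqref{isolate} with $Az^S=y$. Let $\bar z$ be the mean of $z^S$ conditional on the event.

Then $\bar z\in\cone\mathcal D$, $A\bar z=y$ and $\one^T\bar z\ge0.9k$. Also $\omega^T\bar z\le\omega^Tz^S$ for some $S$ in the event, so $\bar z\notin\cone\mathcal E$ by \eqref{isolate}. Hence $\bar z(T)>0.45k$ for some $k$-set $T$. On the other hand, $\Pr(|S\cap T|\ge k/4)\le2^kq^{-k/4}$, which gives
\[
\bar z(T)\le\frac k{10}+\frac k4+\frac{k\,2^kq^{-k/4}}\beta.
\]
Thus $\beta\le10\cdot2^kq^{-k/4}$, and the lemma follows.
\end{proof}

The next lemma is the known combination of quantifier elimination \cite{Ren} with the bound on sign patterns of polynomials \cite{War}; see \cite{GJ} and \cite[Chapters 7 and 14]{BPR}. The use of such counts to prove rank lower bounds for random objects goes back to Alon, Frankl and R\"odl \cite{AFR}.

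\begin{lemma}[\cite{Ren,War,GJ}]\label{count}
Consider $J$ first-order formulas over the reals with common free variables. Suppose that each has at most $p\ge2$ variables in all, and consists of three quantifier blocks followed by a Boolean combination of at most $s$ polynomial equations and inequalities of degree at most three. As the free variables vary, the vector of truth values of the formulas takes at most $(2Js)^{p^{c}}$ values.
\end{lemma}

\begin{theorem}\label{lower}
There is an absolute constant $k_0$ with the following property. For all $k\ge k_0$ and $n\ge k^4$, there is a polyhedral cone $K\subseteq\R^n_+$ such that
\[
m_*(K,k,544)\le c\ln n,\qquad
m_1(K,k,C)\ge\frac{k\ln n}{10\ln(120C)}\ \text{ for every }C\ge1.
\]
The lower bound remains true if the objective in \eqref{lp} is replaced by $\sum_i\omega_i|z_i|$ with any positive weights $\omega_i$.
\end{theorem}

\begin{proof}
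For a fixed $k$-set $S$, isolation is expressed by a formula of the form $\forall f\,\exists z\,\forall z'$ with free variables $(A,\omega,\theta)$. It involves $O(n^2)$ variables and $O(2^n)$ polynomials of degree at most three. By Lemma \ref{count}, there is an absolute integer $a\ge1$ such that at most $2^{n^a}$ families are of the form
\begin{equation}\label{family}
\{S:\ (A,\omega,\theta)\text{ isolates }S\}.
\end{equation}
Put
\[
N=n^a+2,\qquad d=\lceil24\ln N\rceil,\qquad p=\lceil d/k\rceil,\qquad q=\lfloor\sqrt n\rfloor.
\]
If $k_0$ is large, then $2^p\le n^{1/4}$, and hence $k2^pq\le n$.

\medskip
\noindent\underline{Constructing the measurements}. For $1\le g\le k$, let $I_g$ be the set of residues of $(g-1)p+1,\dots,gp$ modulo $d$. Each residue lies in at least $\lfloor kp/d\rfloor\ge kp/(2d)$ of these sets. Label $k2^pq$ of the $n$ coordinates by the triples
\[
(g,\zeta,j),\qquad1\le g\le k,\quad\zeta\in\{-1,1\}^{I_g},\quad1\le j\le q.
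\]
Define $H\in\R^{d\times n}$, with rows indexed by the residues, as follows. Column $(g,\zeta,j)$ equals $\zeta/p$ on $I_g$ and vanishes elsewhere, and the unlabeled columns are zero. Then $\|Hv\|_1\le\|v\|_1$ for all $v$.

\medskip
\noindent\underline{Constructing the cone}. Draw $\xi\in\{-1,1\}^d$ and $j_1,\dots,j_k\in\{1,\dots,q\}$ independently and uniformly, and put
\[
S=\{(g,\xi|_{I_g},j_g):1\le g\le k\}.
\]
This random set satisfies $\Pr(Z\subseteq S)\le q^{-|Z|}$ for every $Z$. Take $N$ independent copies $(\xi^i,S_i)$.

By Hoeffding's inequality, the probability that some two of the $\xi^i$ differ in fewer than $d/4$ positions is at most $\frac12N^2e^{-d/8}\le1/4$. The probability that all the $S_i$ lie in one family \eqref{family} of probability less than $1/2$ is at most $2^{n^a}2^{-N}=1/4$. Fix an outcome in which neither event occurs, and set
\[
P=\conv\bigl(\mathcal E\cup\{\one_{S_1},\dots,\one_{S_N}\}\bigr),\qquad K=\cone P.
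\]
Wherever $\xi^i$ and $\xi^j$ differ, the entries of $H\one_{S_i}$ and $H\one_{S_j}$ differ by at least $k/d$. Consequently,
\begin{equation}\label{separate}
2|S_i\setminus S_j|\ge\|H(\one_{S_i}-\one_{S_j})\|_1\ge k/4\qquad(i\ne j).
\end{equation}

\medskip
\noindent\underline{Bounding $m_*$}. Let $x\in P$, and let $T$ index its $k$ largest entries. Choose $i$ to minimize $|S_i\setminus T|$. For $j\ne i$, \eqref{separate} gives
\[
2|S_j\setminus T|\ge|S_j\setminus T|+|T\setminus S_i|\ge|S_j\setminus S_i|\ge k/8.
\]
Thus every $w\in\mathcal E\cup\{\one_{S_j}:j\ne i\}$ has $w(\bar T)\ge k/16$. Write $x$ as a convex combination of such vectors and $\one_{S_i}$, the latter having weight $\lambda$. Then $\sigma_k(x)=x(\bar T)\ge(1-\lambda)k/16$, and
\begin{equation}\label{near}
\|x-\one_{S_i}\|_1\le2k(1-\lambda)\le32\sigma_k(x).
\end{equation}

Let $\Delta(y)$ be a vector $\one_{S_j}$ that minimizes $\|y-H\one_{S_j}\|_1$. We claim that
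\begin{equation}\label{decode}
\|x-\Delta(Hx)\|_1\le17\min_i\|x-\one_{S_i}\|_1\qquad\text{for all }x\in\R^n.
\end{equation}
Indeed, let the minimum be $D$, attained at $i$. If $\Delta(Hx)\ne\one_{S_i}$, then \eqref{separate} implies $k/4\le2D$, and the error is at most $D+2k\le17D$.

By \eqref{near} and \eqref{decode}, $\Delta$ is stable on $P$ with constant $544$. The additional measurement $\one^Tx$ allows us to rescale any nonzero $x\in K$ into $P$. Hence $m_*(K,k,544)\le d+1\le c\ln n$.

\medskip
\noindent\underline{Bounding $m_1$}. Suppose that, for a matrix with $m$ rows and positive weights $\omega$, every optimal solution satisfies \eqref{stable} for every $x\in K$. Replace the matrix by $A\in\R^{n\times n}$ with the same null space, so that $\rank A\le m$. On $K$ the objective is $\omega^Tz$. Put $\theta=1/(30C)$. We show that $(A,\omega,\theta)$ isolates every $S_i$.

For $f\in\mathcal D$, the signal $x=x(S_i,\theta,f)$ lies in $P$. By \eqref{test}, $\sigma_k(x)\le\theta k$ and $\|x-\one_{S_i}\|_1\le2\theta k$. Every optimal solution $z\in K\subseteq\cone\mathcal D$ therefore satisfies
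\[
\|z-\one_{S_i}\|_1\le(C+2)\theta k\le k/10.
\]
It follows that $z(S_i)\ge0.9k>\one^Tz/2$, so no optimal solution lies in $\cone\mathcal E$. Since $\cone\mathcal E\subseteq K$, any optimal solution satisfies \eqref{isolate}.

By the choice of the $S_i$, the family \eqref{family} for this triple has probability at least $1/2$. Lemma \ref{few} gives
\[
m\ln(120C)\ge\frac k4\ln q-k\ln2-\ln20\ge\frac k{10}\ln n,
\]
where the last inequality holds if $k_0$ is large.
\end{proof}

The two theorems determine the worst case up to factors that depend only on $C$.

\begin{corollary}\label{sharp}
Let $C\ge544$, let $k$ exceed a sufficiently large absolute constant, and let $m\ge k\ln k$. Let $\Gamma$ be the supremum of $m_1(K,k,240C)$ over all nonempty polyhedra $K$, in all dimensions $n\ge k$, with $m_*(K,k,C)\le m$. Then
\[
\frac{km}{c\ln C}\le\Gamma\le c\,km\ln^2C.
\]
\end{corollary}

\begin{proof}
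The upper bound is Theorem \ref{upper}. For the lower bound, apply Theorem \ref{lower} with $n=\lfloor e^{m/c}\rfloor$, where $c$ is the constant in that theorem. We have $n\ge k^4$ when $k$ is large.
\end{proof}

\section{Special cases}\label{sec:special}
We begin with noisy data. Let $m_*(K,k,C)\le m$ for $K=\{x:Bx\le b\}$, and use the matrix $A'$ of Theorem \ref{upper} in \eqref{model}, with any full-row-rank $U$ of matching size. Put
\[
\mu=\min_{\|v\|_2=1}\bigl(a_1\|v\|_2+a_2\|U^Tv\|_\infty+a_3\|U^Tv\|_1\bigr)>0.
\]
If $x$ is feasible for \eqref{model} and $x^*$ is optimal, then $\|A'(x-x^*)\|_2\le2\varepsilon/\mu$. By \eqref{bound},
\[
\|x-x^*\|_2\le\|x-x^*\|_1\le240C\sigma_k(x)+c\sqrt k\,\varepsilon/\mu.
\]
Thus any decoder for exact data yields a sensing matrix for which \eqref{model} tolerates noise. Since \eqref{bound} does not require $z\in K$, the same estimate holds for $x\in K$ if the constraint $Bz\le b$ is omitted when solving \eqref{model}. The constraint is then used only to design $A'$.

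Next, suppose that $K=\R^n$ or $K=\R^n_+$. By the results quoted in the introduction, $m_*$ and $m_1$ are both of order $k\ln(en/k)$ for any fixed, sufficiently large $C$. The loss in Theorem \ref{lower} therefore does not occur in these two classical models.

Finally, it is assumed in \cite{XZ} that $B$ has full row rank and fewer rows than columns. The cone in Theorem \ref{lower} is not of this form, but the same loss occurs under that assumption.

\begin{corollary}\label{fullrank}
For $C\ge2278$, Corollary \ref{sharp} remains true if the supremum is restricted to polyhedra $\{x:Bx\le b\}$ for which $B$ has full row rank and fewer rows than columns.
\end{corollary}

\begin{proof}
Let $P$, $K$, $H$ and $\Delta$ be as in the proof of Theorem \ref{lower}. Write $P=\{x:B_0x\le b_0\}$, where $B_0$ has $l_0$ rows. By Hoffman's lemma \cite{Hof}, there is $\kappa>0$ such that the $\ell_1$-distance from any $x$ to $P$ is at most $\kappa\sum_i\max\{(B_0x-b_0)_i,0\}$.

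Introduce variables $u_{i,j}$ for $0\le i\le l_0$ and $1\le j\le2k$. Let $K'$ be the set of pairs $(x,u)$ with
\[
\begin{aligned}
(B_0x)_i-u_{i,1}/\kappa&\le(b_0)_i&&(1\le i\le l_0),\\
u_{i,1}-u_{i,j}&\le0&&(0\le i\le l_0,\ 2\le j\le2k),\\
\textstyle\sum_{i,j}(u_{i,j}-u_{i,1})-u_{0,1}&\le0.
\end{aligned}
\]
There are as many rows as variables $u_{i,j}$. If $x=0$ and all the left-hand sides vanish, then $u=0$. Hence the system has full row rank and fewer rows than columns. For $(x,u)\in K'$, there is $\tilde x\in P$ with $\|x-\tilde x\|_1\le\|u\|_1$.

In particular, $\|(x,u)\|_1\ge k$ on $K'$, with equality on $P\times\{0\}\subseteq K'$. Suppose that a matrix makes \eqref{lp} stable on $K'$ with constant $C'$, and let $A$ consist of its first $n$ columns. If $x,z\in P$ and $Ax=Az$, then $(z,0)$ is optimal for the data of $(x,0)$, so $\|x-z\|_1\le C'\sigma_k(x)$. Appending the row $\one^T$ to $A$ therefore makes \eqref{lp} stable on $K$. Thus $m_1(K',k,C')\ge m_1(K,k,C')-1$ for every $C'\ge1$.

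To bound $m_*$, let $(x,u)\in K'$ and $\sigma=\sigma_k((x,u))$. Put $\bar u_{i,j}=u_{i,1}$. Then
\[
\|u-\bar u\|_1\le u_{0,1}\le\|\bar u\|_1/(2k),\qquad\sigma_k(\bar u)\ge\|\bar u\|_1/2.
\]
For $k\ge4$ these inequalities give $\|u\|_1\le3\sigma_k(u)\le3\sigma$. Hence $\|x-\tilde x\|_1\le3\sigma$ and $\sigma_k(\tilde x)\le4\sigma$. By \eqref{near}, $\|x-\one_{S_i}\|_1\le131\sigma$ for some $i$. By \eqref{decode}, the output $(\Delta(Hx),0)$ has error at most $(17\cdot131+3)\sigma\le2278\sigma$. So $m_*(K',k,2278)\le c\ln n$, and we conclude as in Corollary \ref{sharp}.
\end{proof}

\section{Conclusion}
We have compared $\ell_1$-minimization with the best possible decoder under a constraint $Bx\le b$. The optimality known for unconstrained and nonnegative signals fails in general, but the loss is bounded independently of the dimension. When $m\ge k\ln k$ measurements suffice for some stable decoder, the number needed by $\ell_1$-minimization is of order $km$ in the worst case (Corollaries \ref{sharp} and \ref{fullrank}).

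Two points remain open. For $m$ much smaller than $k\ln k$ our bounds do not match, and we do not know whether the term $k^2\ln k$ in \eqref{rows} is necessary. We also have no polynomial bound on the number of facets of the cone in Theorem \ref{lower}, so the dimension in Corollary \ref{fullrank} may be much larger than $n$.

\begin{thebibliography}{99}

\bibitem{AHPR} B. Adcock, A.C. Hansen, C. Poon and B. Roman, \emph{Breaking the coherence barrier: a new theory for compressed sensing}, Forum Math. Sigma 5 (2017), e4.

\bibitem{AFR} N. Alon, P. Frankl and V. R\"odl, \emph{Geometrical realization of set systems and probabilistic communication complexity}, Proc. FOCS 1985, 277--280.

\bibitem{ALMT} D. Amelunxen, M. Lotz, M.B. McCoy and J.A. Tropp, \emph{Living on the edge: phase transitions in convex programs with random data}, Inf. Inference 3 (2014), 224--294.

\bibitem{BCDH} R.G. Baraniuk, V. Cevher, M.F. Duarte and C. Hegde, \emph{Model-based compressive sensing}, IEEE Trans. Inform. Theory 56 (2010), 1982--2001.

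\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.

\bibitem{BDPPG} A. Bourrier, M.E. Davies, T. Peleg, P. P\'erez and R. Gribonval, \emph{Fundamental performance limits for ideal decoders in high-dimensional linear inverse problems}, IEEE Trans. Inform. Theory 60 (2014), 7928--7946.

\bibitem{CRPW} V. Chandrasekaran, B. Recht, P.A. Parrilo and A.S. Willsky, \emph{The convex geometry of linear inverse problems}, Found. Comput. Math. 12 (2012), 805--849.

\bibitem{CDD} A. Cohen, W. Dahmen and R. DeVore, \emph{Compressed sensing and best $k$-term approximation}, J. Amer. Math. Soc. 22 (2009), 211--231.

\bibitem{DG} L. Danzer and B. Gr\"unbaum, \emph{\"Uber zwei Probleme bez\"uglich konvexer K\"orper von P. Erd\H{o}s und von V.L. Klee}, Math. Z. 79 (1962), 95--99.

\bibitem{DIPW} K. Do Ba, P. Indyk, E. Price and D.P. Woodruff, \emph{Lower bounds for sparse recovery}, Proc. SODA 2010, 1190--1197.

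\bibitem{FPRU} S. Foucart, A. Pajor, H. Rauhut and T. Ullrich, \emph{The Gelfand widths of $\ell_p$-balls for $0<p\le1$}, J. Complexity 26 (2010), 629--640.

\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.

\bibitem{GJ} P.W. Goldberg and M.R. Jerrum, \emph{Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers}, Mach. Learn. 18 (1995), 131--148.

\bibitem{Hof} A.J. Hoffman, \emph{On approximate solutions of systems of linear inequalities}, J. Res. Nat. Bur. Standards 49 (1952), 263--265.

\bibitem{IR} P. Indyk and I. Razenshteyn, \emph{On model-based RIP-1 matrices}, Proc. ICALP 2013, 564--575.

\bibitem{JKN} A. Juditsky, F. K{\i}l{\i}n\c{c} Karzan and A. Nemirovski, \emph{Verifiable conditions of $\ell_1$-recovery of sparse signals with sign restrictions}, arXiv:0904.0068.

\bibitem{KW} D.J. Kleitman and K.J. Winston, \emph{On the number of graphs without 4-cycles}, Discrete Math. 41 (1982), 167--172.

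\bibitem{Ren} J. Renegar, \emph{On the computational complexity and geometry of the first-order theory of the reals, Parts I--III}, J. Symbolic Comput. 13 (1992), 255--352.

\bibitem{War} H.E. Warren, \emph{Lower bounds for approximation by nonlinear manifolds}, Trans. Amer. Math. Soc. 133 (1968), 167--178.

\bibitem{XZ} J. Xu and Y.-B. Zhao, \emph{Stability analysis for a class of sparse optimization problems}, arXiv:1904.09637.

\bibitem{ZJ} H.B. Zarucha and P. Jung, \emph{Non-negative sparse recovery at minimal sampling rate}, arXiv:2409.00503.

\bibitem{ZJL} Y.-B. Zhao, H. Jiang and Z.-Q. Luo, \emph{Weak stability of $\ell_1$-minimization methods in sparse data reconstruction}, Math. Oper. Res. 44 (2019); arXiv:1710.10883.

\end{thebibliography}

\end{document}
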